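# Skip One in Nine: A Sharp Threshold for Self-Calibrated Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaDRO method of Huang, Li and Ding learns the transport cost of a Sinkhorn uncertainty set by inverse optimal transport. It fits this cost to augmented samples of the worst-case distribution, which the cost itself determines. We ask when this circular construction has a single answer, and when training can find it. For calibration over unrestricted costs, both questions have the same sharp threshold: **the augmentation should leave a sample unchanged with probability at least 1/9**. Under this condition the self-consistent worst-case distribution is unique, whatever the data, the augmentation and the strength of the adversary. For convex losses a single-loop algorithm converges to it, at a linear rate under strong convexity. For every smaller probability, ridge logistic regression can have exponentially many self-consistent solutions, and finding one is PPAD-hard. We also classify the positive augmentation kernels for which the loop follows the gradient of a risk functional. They form a narrow family, so our guarantees do not come from such a hidden objective.

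## 1 Introduction

Distributionally robust optimization (DRO) trains a model against the worst distribution in an *uncertainty set*. When this set is defined by optimal transport (OT), the transport cost decides which shifts count as plausible. Huang, Li and Ding [1] propose to learn the cost during training. Their method, AdaDRO, draws samples from the current worst-case distribution and augments them. It then fits a cost that matches each sample to its own augmentation. The new cost gives a new worst-case distribution, and the process repeats.

The adversary therefore supplies the data on which its own prices are set. This raises a question that does not arise for a fixed cost:

*Does a cost calibrated on its own worst case determine an uncertainty set at all, and can training reach it?*

The answer depends on a parameter that plays no part in the analysis of [1]. Augmentations are commonly applied at random and skipped otherwise. Let $\eta$ be a lower bound on the probability that a sample is left unchanged. Our contributions are as follows.

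- **Uniqueness for $\eta\ge1/9$.** For any loss and model class, there is at most one self-consistent worst-case distribution. For $\eta>1/9$ it is stable under calibration errors, with a constant depending only on $\eta$ (Theorem 3.2).
- **Convergence for $\eta\ge1/9$.** For convex losses, one gradient step and one damped cost update per iteration suffice. The feedback need not be weak (Theorem 3.3).
- **Intractability for every $\eta<1/9$.** Ridge logistic regression in dimension $d$ can have $3^d$ solutions, and finding an approximate one is PPAD-hard. The augmentation in these instances is essentially the flip of one random bit (Theorem 3.4).
- **A classification.** The loop follows the gradient of a risk functional only when the augmentation resamples within cells of a partition or resamples globally (Theorem 3.5).

To see where the number comes from, suppose the augmentation, when applied, moves a sample from corruption level $k$ to level $k+1$. Let the worst-case distribution give level $k$ mass proportional to $4^k$, and perturb it in the direction $(-2)^k$. By Lemma 2.1 below, recalibration changes the price of an interior level by $(6\eta-2)/(1+3\eta)$ times the change in its log-mass, to first order and in units of the entropic temperature. At $\eta=1/9$ this factor is $-1$. The levels that gained mass receive a discount that exactly cancels the entropic penalty for moving there. Our main inequality says that no configuration is worse.

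### 1.1 Other Related Works

**Learned transport costs.** Blanchet et al. [2] choose a DRO cost by metric learning before robust training. Ohnemus et al. [3] optimize the cost in a bilevel program and prove convergence to a critical point. In the loop of [1], the calibration data move with the adversary, and there need be no outer objective. A convergence theorem is stated in [1], but we do not use it. The movement of the uncertainty set contributes a term $O(\alpha_t\log\epsilon^{-1})$ to display (102) of that paper, and this term does not vanish after summing and dividing by $\sum_t\alpha_t$.

**Performative prediction.** Our equilibria are analogous to the stable points of Perdomo et al. [4]. Their convergence theorem requires sensitivity times smoothness to be smaller than the strong convexity. Anagnostides et al. [5] prove PPAD-hardness just beyond that range, and Farina and Perdomo [6] avoid the condition by returning mixtures of models. We obtain convergence to a single model with no such condition. As in [5], our reduction encodes an affine variational inequality. There the distribution map can be chosen freely, whereas ours must arise from calibration.

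**Congestion games.** Our equilibria are also entropic Cournot–Nash equilibria [7] with an additional learning player. The uniqueness argument follows the monotonicity method of Lasry and Lions [8]; see [9] for non-potential Cournot–Nash games. Our congestion cost need not be monotone. The new step is to determine exactly when the entropy compensates for this.

## 2 Preliminaries

Let $\Xi$ be a finite set of labeled samples, $P$ the training distribution, and $\nu>0$ the reference distribution. The augmentation is a stochastic matrix $A$ on $\Xi$ with $A(q,q)\ge\eta>0$ for all $q$. We write $QA$ for the law of an augmented sample from $Q$. We assume $PA>0$, so every point is an augmentation of some training point.

The loss is $\ell(\theta,q)$ for $\theta\in\Theta$, and $F_Q(\theta)=\mathbb E_Q\,\ell(\theta,q)$. Functions of vectors act entrywise. We write $J(Q,Q')=\mathrm{KL}(Q|Q')+\mathrm{KL}(Q'|Q)$.

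### 2.1 Sinkhorn DRO

Fix the entropic regularization $\epsilon>0$ and the multiplier $\lambda>0$, as in Algorithm 1 of [1], and put $\beta=1/(\lambda\epsilon)$. For a cost $C$, the worst-case distribution is the second marginal of the coupling [10]

$$\gamma(p,q)=P(p)\,\frac{\nu(q)\,e^{\beta\ell(\theta,q)-C(p,q)/\epsilon}}{\sum_{q'}\nu(q')\,e^{\beta\ell(\theta,q')-C(p,q')/\epsilon}}.\tag{1}$$

Adding a function of $p$ to $C$ changes nothing, so we identify costs that differ in this way.

### 2.2 Calibration by Inverse OT

Draw $b\ge2$ independent pairs with $p_j\sim Q$ and $q_j\sim A(p_j,\cdot)$. The inverse OT objective of [1, Eq. (12)] is the InfoNCE loss [11], whose expectation is

$$-\,\mathbb E\log\frac{e^{-C(p_1,q_1)/\epsilon}}{\sum_{j=1}^b e^{-C(p_1,q_j)/\epsilon}}.\tag{2}$$

We minimize (2) over all costs with values in $\mathbb R\cup\{+\infty\}$. For $u\in\mathbb R^\Xi$, define

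$$C_u(p,q)=\epsilon\big(u(q)-\log A(p,q)\big).\tag{3}$$

The following is the known density-ratio formula for contrastive losses [12, 13].

**Lemma 2.1.** *For $Q>0$ and any $b\ge 2$, the unique minimizer of (2) is $C_u$ with $u=\log QA$.*

The method of [1] also has a label cost and a filter for $\nu$. If $A$ preserves labels, the label cost cancels in (1). We keep $\nu$ fixed; it may be the output of a filter.

## 3 Our Results

**High-level idea.** Calibration charges the adversary a congestion toll (Sec. 3.1). For $\eta\ge1/9$, the toll and the entropic penalty together are monotone. This gives uniqueness (Sec. 3.2) and convergence (Sec. 3.3). For $\eta<1/9$, their derivative can be indefinite as well as asymmetric, which is enough to simulate any linear vector field (Sec. 3.4). All proofs are in the appendices.

### 3.1 AdaDRO Revisited: A Congestion Game

By Lemma 2.1, a calibrated cost has a fixed part, $-\epsilon\log A(p,q)$, and a *toll* $\epsilon u(q)$. The toll at $q$ depends on the mass of all points that augment to $q$. Write $Q_{\theta,u}$ for the worst-case distribution under $C_u$.

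**Definition 1 (Equilibrium).** A pair $(\theta,u)$ is an *equilibrium* if $Q=Q_{\theta,u}$ satisfies

$$u=\log QA\qquad\text{and}\qquad\theta\in\arg\min_\Theta F_Q .$$

Thus neither recalibration nor retraining changes anything. For convex losses, the second condition says that $\theta$ solves the Sinkhorn DRO problem with cost $C_u$ and multiplier $\lambda$.

### 3.2 Uniqueness via an Entropy Inequality

Put $\kappa_0=\tfrac12(3-\eta^{-1/2})$, which is nonnegative exactly when $\eta\ge1/9$.

**Lemma 3.1 (Entropy dominates the toll).** *Let $\eta\ge1/9$ and $B\ge1$, and set $\kappa=\max\{\kappa_0,\,1/(700B^2)\}$. For all distributions $Q,Q'\ge e^{-2B}$,*

$$\langle Q-Q',\ \log QA-\log Q'A\rangle\ \ge\ -(1-\kappa)\,J(Q,Q').\tag{4}$$

The bound with $\kappa_0$ follows from the fact that reflection through a conditional expectation is an isometry. The second term in $\kappa$ covers the threshold itself and needs a separate $L^s$ estimate.

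**Theorem 3.2 (Uniqueness and stability).** *Let $\Theta$ and $\ell$ be arbitrary.*

1. *If $\eta\ge1/9$, all equilibria have the same worst-case distribution and the same cost.*
2. *Let $\eta>1/9$. Suppose $(\theta,C)$ has worst-case distribution $Q$, that $C=C_{\log QA}+\epsilon E$ with $|E|\le\zeta$, and that $\theta$ minimizes $F_Q$ to within $\tau$. If $(\theta',C',Q')$ satisfies the same conditions, then*

$$\|Q-Q'\|_1\le 2\zeta/\kappa_0+\sqrt{2\beta\tau/\kappa_0}.$$

Part 2 does not depend on how the cost is parameterized. It covers a cost computed from the classifier's own encoder, whenever that cost is approximately calibrated.

### 3.3 Our Overall Algorithm

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter $D$. On $\Theta$, each $\ell(\cdot,q)$ is convex, takes values in $[0,M]$, and has an $L$-Lipschitz gradient of norm at most $G$.

From now on, let

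$$B=1+\beta M+\log\frac1{\eta\,(\min\nu)(\min PA)},$$

and let $\kappa$ be as in Lemma 3.1. We call $(\theta,u)\in\Theta\times[-B,0]^\Xi$ a *$\tau$-equilibrium* if $Q=Q_{\theta,u}$ satisfies

$$\big\|\sqrt{QA}-e^{u/2}\big\|_2\le\tau,\qquad\max_{\vartheta\in\Theta}\langle\nabla F_Q(\theta),\theta-\vartheta\rangle\le\tau .$$

Under Assumption 1, equilibria exist for every $\eta>0$, and all of them lie in this set (Lemma B.1).

**Algorithm 1: AdaDRO with damped calibration**

> **Require:** $\theta_0\in\Theta$, step size $\alpha$, damping $a$. Set $u_0=\log PA$.
>
> **for** $t=0,1,\dots$ **do**
> 1. $Q_t\leftarrow Q_{\theta_t,u_t}$ ▷ worst case, by (1)
> 2. $\theta_{t+1}\leftarrow\mathrm{Proj}_\Theta\big(\theta_t-\alpha\nabla F_{Q_t}(\theta_t)\big)$ ▷ one gradient step
> 3. $u_{t+1}\leftarrow(1-a)u_t+a\log Q_tA$ ▷ average the old and recalibrated costs

**Theorem 3.3 (Convergence).** *Let $\eta\ge1/9$ and let Assumption 1 hold. Set*

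$$\alpha=\frac1{L+16\beta G^2},\qquad a=\frac{\kappa}{2304B^2},\qquad\bar V=4B+\frac{a\beta D^2}{2\alpha}.$$

1. *The iterates converge to an equilibrium $(\theta^*,u^*)$.*
2. *All but at most $8\bar V\max\{1/(a\kappa),\,(\alpha G+D)^2/(\alpha\beta)\}\,\tau^{-2}$ iterates are $\tau$-equilibria.*
3. *If each $\ell(\cdot,q)$ is $\mu$-strongly convex, then, with $Q^*=Q_{\theta^*,u^*}$,*

$$\mathrm{KL}(Q^*|Q_t)+\tfrac{\beta\mu}2\|\theta_t-\theta^*\|^2\le\bar V\big(1-\min\{a\kappa/4,\ \alpha\mu/2\}\big)^t .$$

In the strongly convex case, accuracy $\tau$ therefore takes

$$O\Big(\Big(\frac{L+\beta G^2}{\mu}+\frac{B^2}{\kappa^2}\Big)\log\frac{\bar V}\tau\Big)$$

iterations. The first term is the usual condition number bound for Sinkhorn DRO with a fixed cost. Learning the cost adds the second term, which is polylogarithmic in the smallest entries of $\nu$ and $PA$, even at $\eta=1/9$.

**Remark 1 (Clean negatives suffice).** Suppose the positive view is always drawn from an arbitrary kernel $R$ with $PR>0$, while the negatives use $A=\eta I+(1-\eta)R$. The calibrated cost is then $\epsilon(\log (QA)(q)-\log R(p,q))$. Theorems 3.2 and 3.3 hold with the same proofs, with $R$ in place of $A$ in (3) and $PR$ in place of $PA$. So any augmentation is covered if one negative in nine is left unaugmented.

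### 3.4 Below the Threshold

**Theorem 3.4 (Sharpness).** *Fix a rational $\eta\in(0,1/9)$. There is $\beta_0$ such that, for every fixed rational $\beta\ge\beta_0$, the following hold for ridge-regularized logistic regression with a symmetric, label-preserving $A$ satisfying $A(q,q)\ge\eta$.*

1. *For every $d$, some instance with $\Theta=[-1,1]^d$ has at least $3^d$ equilibria with distinct worst-case distributions.*
2. *Computing a $\tau$-equilibrium is PPAD-hard. This holds when $\Theta$ is a product of two simplices, $M,L,G,D=O(1)$, and $|\Xi|,e^B,1/\mu,1/\tau\le\mathrm{poly}(d)$.*

With the parameter bounds of part 2 and $\eta\ge1/9$, Algorithm 1 needs only polynomially many iterations. Unless PPAD problems can be solved in polynomial time, $1/9$ is therefore the exact computational threshold.

### 3.5 Is There a Hidden Objective?

For a fixed cost, the worst-case distribution is the gradient of the robust risk with respect to the loss vector. This is why DRO training is a descent method. We determine when the same is true after self-calibration.

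Let $\eta\ge1/9$. Each fixed loss vector $l\in\mathbb R^\Xi$ has exactly one equilibrium distribution $\bar Q(l)$, by Theorem 3.2 and Lemma B.1 with $\Theta$ a single point.

**Theorem 3.5 (Classification).** *Let $\eta\ge 1/9$ and let all entries of $A$ be positive. Then $\bar Q=\nabla\mathcal R$ for some $\mathcal R:\mathbb R^\Xi\to\mathbb R$ if and only if*

$$A(p,q)=s\,\pi\big(q\mid S(p)\big)+(1-s)\,\pi(q)\tag{5}$$

*for some distribution $\pi>0$, some real $s<1$ and some partition of $\Xi$. Here $S(p)$ is the cell containing $p$.*

Each column of (5) takes at most two values. So there is no such objective as soon as the augmentation distinguishes three degrees of closeness to some point.

## 4 Conclusion

Calibrating a transport cost on its own worst case turns robust training into a game that usually has no potential. The game is nevertheless well posed, and tractable for convex losses, whenever the augmentation is applied with probability at most $8/9$. No larger constant works. Our examples of non-uniqueness use the learner's response, and we leave open the exact threshold when the loss is frozen.

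## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Condition on $p_1=p$ and on the $b$ views, listed in random order. The posterior probability that position $j$ holds the partner of $p$ is proportional to $A(p,q_j)/(QA)(q_j)$. The loss (2) is the expected cross-entropy of the softmax against this posterior. It is minimal exactly when the two agree on every configuration of positive probability, and $C_{\log QA}$ achieves this.

Conversely, the configurations $(q,q',\dots,q')$ with $A(p,q)>0$ determine every difference $C(p,q')-C(p,q)$. □

### A.2 Proof of Lemma 3.1

Fix a distribution $Q\ge e^{-2B}$. In steps (i) and (ii), norms and inner products are weighted by $Q$. Let $X\sim Q$ and $X'\sim A(X,\cdot)$. For $f\in\mathbb R^\Xi$, put

$$g(q)=\mathbb E[f(X)\mid X'=q],\qquad w=f+g .$$

We first prove

$$\langle f,w\rangle\ge\kappa\|f\|_2^2.\tag{6}$$

**(i) Reflection.** Since $\mathbb E[g(X')f(X)]=\mathbb E\,g(X')^2$, we have $\mathbb E(2g(X')-f(X))^2=\|f\|_2^2$. Keeping only the terms with $X'=X$ gives

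$$\eta\,\|2w-3f\|_2^2\le\|f\|_2^2.\tag{7}$$

By Cauchy–Schwarz, $\langle f,2w-3f\rangle\ge-\eta^{-1/2}\|f\|_2^2$. This is (6) with $\kappa_0$ in place of $\kappa$. Expanding (7) and using $\eta\ge1/9$ also gives

$$\langle f,w\rangle\ge\tfrac13\|w\|_2^2.\tag{8}$$

**(ii) A lower bound on $w$.** Write $A=\frac19I+\frac89R$ with $R$ stochastic. Define

$$t=\frac{8\,QR}{Q},\qquad h(q)=\frac{\sum_pQ(p)R(p,q)f(p)}{(QR)(q)},$$

with $h=0$ where $QR=0$. Then $g=(f+th)/(1+t)$. Hence $(2+t)f=(1+t)w-th$, and

$$|f|\le|w|+\frac t{2+t}|h|.$$

Let $s=2+1/B\in(2,3]$. The function $t^{s-1}/(2+t)^s$ is largest at $t=2(s-1)$, where it equals $\frac1{2s}(1-1/s)^{s-1}\le\frac1{4s}$. By Jensen's inequality,

$$\Big\|\frac{th}{2+t}\Big\|_s^s\le\frac8{4s}\sum_q(QR)(q)\,|h(q)|^s\le\frac2s\|f\|_s^s .$$

Using $x^{1/s}\le1-(1-x)/s$, we obtain

$$\|w\|_s\ge\big(1-(2/s)^{1/s}\big)\|f\|_s\ge\frac{s-2}{s^2}\|f\|_s\ge\frac{\|f\|_2}{9B}.$$

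Also $\|w\|_\infty\le e^B\|w\|_2$, so $\|w\|_s^s\le\|w\|_\infty^{s-2}\|w\|_2^2\le e\,\|w\|_2^s$. Therefore $\|w\|_2^2\ge\|f\|_2^2/(81eB^2)$. Together with (8) and $243e<700$, this proves (6).

**(iii) Integration.** Let $Q_\sigma=Q'+\sigma(Q-Q')$ for $\sigma\in[0,1]$. Apply (6) at $Q_\sigma$ with $f=(Q-Q')/Q_\sigma$. It reads

$$\frac d{d\sigma}\langle Q-Q',\log Q_\sigma+\log Q_\sigma A\rangle\ \ge\ \kappa\,\frac d{d\sigma}\langle Q-Q',\log Q_\sigma\rangle .$$

Integrating over $[0,1]$ gives (4). □

### A.3 Proof of Theorem 3.2

Exact equilibria are the case $\zeta=\tau=0$ of the conditions in part 2. Both $Q$ and $Q'$ are positive, so (4) holds for some $\kappa\in(0,1]$ with $\kappa\ge\kappa_0$.

Let $\gamma,\gamma'$ be the two couplings, and put $\mathcal J=J(\gamma,\gamma')$. Data processing gives $J(Q,Q')\le\mathcal J$, and Pinsker's inequality gives $\|\gamma-\gamma'\|_1\le\sqrt{\mathcal J}$. The couplings have the same first marginal, so the normalizers in (1) cancel:

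$$\mathcal J=\beta\langle Q-Q',\ell(\theta,\cdot)-\ell(\theta',\cdot)\rangle-\langle Q-Q',\log QA-\log Q'A\rangle-\langle\gamma-\gamma',E-E'\rangle .$$

The first term is at most $2\beta\tau$, by the near-optimality of $\theta$ and $\theta'$. The second is at most $(1-\kappa)\mathcal J$, and the third is at most $2\zeta\sqrt{\mathcal J}$. Hence $\kappa\mathcal J\le2\beta\tau+2\zeta\sqrt{\mathcal J}$, and

$$\|Q-Q'\|_1\le\sqrt{\mathcal J}\le2\zeta/\kappa+\sqrt{2\beta\tau/\kappa}.$$

Both parts follow. □

## B Convergence Analysis

Put

$$z=\log\nu+\beta\ell(\theta,\cdot)-u,\qquad\Lambda(z)=\sum_pP(p)\log\sum_qA(p,q)e^{z(q)} .$$

Then $Q_{\theta,u}=\nabla\Lambda(z)$.

### B.1 An Invariant Region

**Lemma B.1.** *Let Assumption 1 hold, with any $\eta>0$. For $u\in[-B,0]^\Xi$ and $Q=Q_{\theta,u}$, we have $Q\ge e^{-2B}$ and $\|\log QA-u\|_\infty\le2B$. For $0<a\le1/2$, the update in Algorithm 1 preserves $\Theta\times[-B,0]^\Xi$. Equilibria exist, and they all lie in this set.*

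*Proof.* For any $u$, we have $Q(q)\ge(PA)(q)\,e^{z(q)-\max z}$. Therefore

$$(QA)(q)\ge\eta\,Q(q)\ge\exp\big(-B+\min u-u(q)\big).\tag{9}$$

If $u\in[-B,0]^\Xi$, this gives $Q\ge e^{-2B}$ and $-2B-u\le\log QA\le0$. The bound on $\log QA-u$ follows, and so does

$$0\ge(1-a)u+a\log QA\ge(1-2a)u-2aB\ge-B .$$

By Brouwer's theorem the update has a fixed point, which is an equilibrium by convexity. Finally, any equilibrium has $u=\log QA\le0$, and (9) at a minimizer of $u$ gives $\min u\ge-B$. □

### B.2 Proof of Theorem 3.3

Fix any equilibrium $(\theta^*,u^*)$, with associated $z^*,\gamma^*,Q^*$. Write $F_t=F_{Q_t}$, and define

$$r_t=\log Q_tA-u_t,\qquad s_t=\|\theta_{t+1}-\theta_t\|,\qquad d_t=\|\theta_t-\theta^*\|,$$

$$\Delta_t=F_{Q^*}(\theta_t)-F_{Q^*}(\theta^*),\qquad\mathcal J_t=J(\gamma_t,\gamma^*)=\langle Q_t-Q^*,z_t-z^*\rangle,$$

$$W_t=\Lambda(z_t)-\Lambda(z^*)+\langle Q^*,u_t-u^*\rangle=\mathrm{KL}(\gamma^*|\gamma_t)+\beta\Delta_t .$$

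Let $U_t=\mathrm{KL}(e^{u^*}|e^{u_t})$, where $\mathrm{KL}(x|y)=\sum(x\log(x/y)-x+y)$ for positive vectors. Our Lyapunov function is

$$V_t=W_t+\frac\kappa2U_t+\frac{a\beta}{2\alpha}d_t^2\ \ge0 .$$

We have $W_0\le\max(z_0-z^*)+B\le3B$ and $U_0=\mathrm{KL}(Q^*A|PA)\le B$. Thus $V_0\le\bar V$.

**Step 1: Direction of the cost update.** Since $u^*=\log Q^*A$,

$$r_t=(\log Q_tA-\log Q^*A)+(z_t-z^*)-\beta\big(\ell(\theta_t,\cdot)-\ell(\theta^*,\cdot)\big).$$

Lemmas 3.1 and B.1, together with $J(Q_t,Q^*)\le\mathcal J_t$, give

$$\langle Q_t-Q^*,r_t\rangle\ge\kappa\mathcal J_t+\beta\Delta_t-\beta\big(F_t(\theta_t)-F_t(\theta^*)\big).\tag{10}$$

**Step 2: Size of the cost update.** The quantity $U_t$ is convex in $u_t$, and $\mathrm{KL}(Q^*A|Q_tA)\le\mathcal J_t$. Hence

$$U_{t+1}\le(1-a)U_t+a\mathcal J_t.\tag{11}$$

Let $H_t=\|\sqrt{Q_tA}-e^{u_t/2}\|_2$. The bound $\|\sqrt x-\sqrt y\|_2^2\le\mathrm{KL}(x|y)$ and the triangle inequality give $H_t^2\le2(\mathcal J_t+U_t)$. Every real $r$ satisfies $|r|\le(2+|r|)\,|1-e^{-r/2}|$. Since $Q_t\le9\,Q_tA$ and $2+|r_t|\le4B$, we get

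$$\mathbb E_{Q_t}r_t^2\le144B^2H_t^2\le288B^2(\mathcal J_t+U_t).\tag{12}$$

**Step 3: One iteration.** Put

$$y=z_{t+1}-z_t=\beta\big(\ell(\theta_{t+1},\cdot)-\ell(\theta_t,\cdot)\big)-ar_t .$$

Then $\|y\|_\infty\le\alpha\beta G^2+2aB\le1$. Using $\log x\le x-1$ and $e^y-1\le y+y^2$, we obtain $\Lambda(z_{t+1})-\Lambda(z_t)\le\mathbb E_{Q_t}(y+y^2)$. With (10) and (12),

$$\begin{aligned}W_{t+1}-W_t\le{}&(1-a)\beta\big(F_t(\theta_{t+1})-F_t(\theta_t)\big)+a\beta\big(F_t(\theta_{t+1})-F_t(\theta^*)\big)\\&-a\kappa\mathcal J_t-a\beta\Delta_t+2\beta^2G^2s_t^2+576a^2B^2(\mathcal J_t+U_t).\end{aligned}$$

A projected gradient step with $\alpha\le1/L$ on a convex $L$-smooth function satisfies [14, Lemma 2.3]

$$F_t(\theta_{t+1})-F_t(\vartheta)\le\frac{\|\theta_t-\vartheta\|^2-\|\theta_{t+1}-\vartheta\|^2}{2\alpha}\qquad(\vartheta\in\Theta).$$

Apply this with $\vartheta=\theta_t$ and with $\vartheta=\theta^*$. Our parameters satisfy $a\le1/2$, $2\beta^2G^2\le\beta/(8\alpha)$ and $576a^2B^2=a\kappa/4$. Adding $\kappa/2$ times (11) yields

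$$V_{t+1}\le V_t-\frac\beta{8\alpha}s_t^2-a\beta\Delta_t-\frac{a\kappa}4(\mathcal J_t+U_t).\tag{13}$$

**Step 4: Conclusions.** The optimality condition for the projection gives

$$\langle\nabla F_t(\theta_t),\theta_t-\vartheta\rangle\le(G+D/\alpha)\,s_t\qquad(\vartheta\in\Theta).$$

So if iterate $t$ is not a $\tau$-equilibrium, then $s_t>\alpha\tau/(\alpha G+D)$ or $\mathcal J_t+U_t>\tau^2/2$. Summing (13) proves part 2.

By part 2 and continuity, every limit point of the iterates is an equilibrium. Take one as $(\theta^*,u^*)$. Then $V_t$ is nonincreasing and tends to zero along a subsequence. Hence $V_t\to0$, which proves part 1.

Under strong convexity, $\Delta_t\ge\mu d_t^2/2$. Also $W_t\le\mathcal J_t+\beta\Delta_t$. Splitting $a\beta\Delta_t$ into two halves shows that the decrease in (13) is at least

$$\frac{a\kappa}4\Big(W_t+\frac\kappa2U_t\Big)+\frac{\alpha\mu}2\cdot\frac{a\beta}{2\alpha}d_t^2 .$$

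Since $V_t\ge W_t\ge\mathrm{KL}(Q^*|Q_t)+\beta\mu d_t^2/2$, part 3 follows. □

## C Proof of Theorem 3.4

Implied constants in this appendix depend only on $\eta$ and $\beta$.

### C.1 The Gadget

Let $S=\{0,1\}^m$ and $A_0=\eta I+(1-\eta)R$. With probability $1-1/m$, the kernel $R$ flips one uniformly random bit. Otherwise it outputs a uniformly random string. Thus $A_0$ is rational, symmetric and positive.

Let $\Gamma(Q)=\log Q+\log QA_0$. At a distribution $Q_0>0$, define, for zero-sum vectors $h,h'$,

$$\Gamma'h=\frac h{Q_0}+\frac{hA_0}{Q_0A_0},\qquad\mathcal B(h,h')=\langle h,\Gamma'h'\rangle .$$

**Lemma C.1.** *There are $m$, a rational $Q_0>0$, and rational zero-sum vectors $h^-,h^+,h^\circ$ such that*

$$\mathcal B(h^-,h^-)<0<\mathcal B(h^+,h^+),\qquad\mathcal B(h^+,h^\circ)\ne\mathcal B(h^\circ,h^+).$$

*Proof.* We use vectors that are constant on each Hamming level, and write $h_k$ for the total on level $k$. Multiplication by $A_0$ preserves this class.

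Fix $N\ge4$. Let $Q_0$ have level masses $4^k/Z_0$ for $k\le N$ and $m^{-2}/Z_0$ for $k>N$, where $Z_0$ normalizes. As $m\to\infty$, $R$ moves each level $k\le N$ to level $k+1$ with probability tending to one, and the mass above level $N$ tends to zero. So for $h,h'$ supported on levels $0,\dots,N$,

$$\frac{\mathcal B(h,h')}{Z_0}\ \longrightarrow\ 2h_0h_0'+\sum_{k=1}^N\frac{h_k}{4^k}\Big(h_k'+\frac{4\eta h_k'+4(1-\eta)h_{k-1}'}{1+3\eta}\Big).\tag{14}$$

Take $h_k^-=(-2)^k$ for $k<N$, and choose $h_N^-$ to make the sum zero. Then $|h_N^-|\le2^N$. For $h=h'=h^-$, each term of (14) with $1\le k<N$ equals $(9\eta-1)/(1+3\eta)$, and the last term is at most $3$. The limit is therefore at most

$$5+(N-1)\frac{9\eta-1}{1+3\eta},$$

which is negative for large $N$.

Let $h^+$ have level masses $(1,0,-1,0,0,\dots)$, and let $h^\circ$ have level masses $(0,0,0,1,-1,0,\dots)$. The limit (14) is positive at $(h^+,h^+)$, zero at $(h^+,h^\circ)$, and negative at $(h^\circ,h^+)$. It remains to take $m$ large. □

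Fix these objects. Let $\nu_0\propto Q_0\cdot(Q_0A_0)/A_0(0,\cdot)$, where $0$ is the all-zero string.

**Lemma C.2.** *For each $y$ near $0$, exactly one positive distribution $\mathcal Q(y)$ satisfies $\Gamma(\mathcal Q(y))=\Gamma(Q_0)+y+\mathrm{const}$. The map $\mathcal Q$ is smooth, $\mathcal Q(0)=Q_0$, and its derivative at $0$ sends $\Gamma'h+\mathrm{const}$ to $h$.*

*Proof.* Write $\operatorname{osc}=\max-\min$. Each entry of $QA_0/Q'A_0$ is an average of the entries of $Q/Q'$ with positive weights. So for $Q\ne Q'$,

$$\operatorname{osc}\log(QA_0/Q'A_0)<\operatorname{osc}\log(Q/Q'),$$

and $\Gamma(Q)-\Gamma(Q')$ is not constant. Similarly, $\operatorname{osc}(hA_0/Q_0A_0)<\operatorname{osc}(h/Q_0)$ for zero-sum $h\ne0$, so $\Gamma'h$ is not constant. Thus $\Gamma$, viewed as a map into $\mathbb R^S$ modulo constants, is injective and has an invertible derivative. The inverse function theorem completes the proof. □

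### C.2 The Gradient Contributed by One Block

For zero-sum $h,h'$, put

$$\phi_h=\Gamma'h-\mathbb E_{Q_0}\Gamma'h,\qquad\mathcal M(h,h')=\tfrac14\big(\mathbb E_{Q_0}[\phi_h\phi_{h'}]+\beta\,\mathcal B(h',h)\big).$$

By Lemma C.1, there is $\beta_0$ such that for all $\beta\ge\beta_0$,

$$\mathcal M(h^-,h^-)<0<\mathcal M(h^+,h^+),\qquad\mathcal M(h^+,h^\circ)\ne\mathcal M(h^\circ,h^+).\tag{15}$$

Our instances are disjoint unions of *blocks*. Each block is a copy of $S$ on which $A$ acts as $A_0$. Its only training point is $0$. The reference $\nu$ gives all blocks equal mass and is proportional to $\nu_0$ on each.

A block is specified by $h,h'\in\{h^-,h^+,h^\circ\}$ and $v,v'\in\mathbb R^d$ with $\|v\|_1,\|v'\|_1\le2$. Its loss is

$$\ell(\theta,q)=\log\big(1+e^{\delta\langle\theta,x(q)\rangle}\big)+\tfrac\mu2\|\theta\|^2,\qquad x(q)=\phi_h(q)\,v+\phi_{h'}(q)\,v'.$$

This is the ridge logistic loss with a label $\pm1$, constant on the block, and features $\mp\delta x(q)$.

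**Lemma C.3.** *Let $\delta$ be small, $\|\theta\|_\infty\le1$, $Q=Q_{\theta,u}$, and $\|\log QA-u\|_\infty\le\delta^2$. Let $\tilde Q$ be $Q$ conditioned on one block. Then*

$$\mathbb E_{\tilde Q}\nabla\ell(\theta,q)=\mu\theta+\delta^2K\theta+O(\delta^3),$$

*where*

$$K=\mathcal M(h,h)\,vv^\top+\mathcal M(h,h')\,vv'^\top+\mathcal M(h',h)\,v'v^\top+\mathcal M(h',h')\,v'v'^\top.$$

*Proof.* Put $r=\log QA-u$. On the block, $\tilde Q\propto A_0(0,\cdot)\,\nu_0\,e^{\beta\ell+r}/(\tilde QA_0)$. By the choice of $\nu_0$,

$$\Gamma(\tilde Q)=\Gamma(Q_0)+\beta\ell+r+\mathrm{const}=\Gamma(Q_0)+\tfrac{\beta\delta}2\langle\theta,x\rangle+O(\delta^2)+\mathrm{const}.$$

Lemma C.2 gives

$$\tilde Q=Q_0+\tfrac{\beta\delta}2\big(\langle v,\theta\rangle h+\langle v',\theta\rangle h'\big)+O(\delta^2).$$

The logistic term has gradient $\delta x\big(\frac12+\frac\delta4\langle\theta,x\rangle+O(\delta^2)\big)$. Multiply the two expansions, and use $\mathbb E_{Q_0}x=0$ and $\langle\phi_h,h'\rangle=\mathcal B(h',h)$. □

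### C.3 Many Equilibria

Let $c=-\mathcal M(h^-,h^-)>0$. Use $d$ blocks of equal training mass, where block $i$ has $h=h^-$, $v=e_i$ and $v'=0$. Set $\mu=c\delta^2/(2d)$.

For each $\theta\in[-1,1]^d$, Lemma C.2 gives a distribution on each block with $\Gamma(\tilde Q)=\Gamma(Q_0)+\beta\ell+\mathrm{const}$. Their mixture $Q$ satisfies $Q=Q_{\theta,u}$ for $u=\log QA$. By Lemma C.3,

$$\partial_iF_Q(\theta)=\frac1d\Big(-\frac{c\delta^2}2\theta_i+O(\delta^3)\Big).$$

If $\theta_i=0$, block $i$ has $\tilde Q=Q_0$ and this derivative is exactly zero. If $\theta_i=\pm1$ and $\delta$ is small, its sign is opposite to that of $\theta_i$. So every $\theta\in\{-1,0,1\}^d$ minimizes its own $F_Q$ over the cube, and is an equilibrium. By strong convexity $Q$ determines the minimizer, so these $3^d$ distributions are distinct. This proves part 1.

### C.4 The Reduction

Chen, Deng and Teng [15] proved that it is PPAD-hard to find a $1/n$-approximate Nash equilibrium of a game with payoff matrices $Y_1,Y_2\in[0,1]^{n\times n}$. Round the payoffs to the nearest multiples of $1/(4n)$. It suffices to find a $1/(2n)$-approximate equilibrium of the rounded game.

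Let $d=2n$, let $\Theta$ be the product of the two strategy simplices, and put

$$T=-\begin{pmatrix}0&Y_1\\Y_2^\top&0\end{pmatrix}.$$

Then $\max_{\vartheta\in\Theta}\langle T\theta,\theta-\vartheta\rangle$ is the sum of the players' regrets at $\theta$.

We write $T-I=\sum_j\omega_jK_j$ as a positive combination of block matrices, in two stages.

1. For each $i<i'$, take a block with $(h,h')=(h^+,h^\circ)$ and $\{v,v'\}=\{e_i,e_{i'}\}$. By (15), the order of $v,v'$ and a nonnegative weight can be chosen to match the $(i,i')$ entry of the antisymmetric part of $T$.
2. The remainder is symmetric, so it is a real combination of the matrices $vv^\top$ with $v=e_i$ or $v=e_i+e_{i'}$. Realize each term by a block with $v'=0$, taking $h=h^+$ or $h=h^-$ according to its sign.

Discard blocks of weight zero. There remain $O(n^2)$ blocks, whose weights are computable in polynomial time and have a common denominator of size $O(n)$. The weights for $v=e_i$, $v'=0$ are $O(n)$, and all others are $O(1)$. Hence $\omega_j=\Omega(1/n)$ and $Z=\sum_j\omega_j=O(n^2)$.

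Give block $j$ training mass $\omega_j/Z$. Set $\delta=n^{-4}$ and $\mu=\delta^2/Z$. Then $M,L,G,D=O(1)$ and $e^B\le\mathrm{poly}(n)$. Choose an inverse polynomial $\tau\le\delta^3e^{-B/2}/4$.

Let $(\theta,u)$ be a $\tau$-equilibrium, and put $r=\log QA-u$. Since $u\ge-B$, we have $|e^{r/2}-1|\le\tau e^{B/2}$, and so $\|r\|_\infty\le\delta^3$. Each block keeps its training mass under $Q$. Lemma C.3 therefore gives

$$\nabla F_Q(\theta)=\frac{\delta^2}Z\,T\theta+O(\delta^3).$$

The sum of the regrets is at most $Z\tau/\delta^2+O(Z\delta)=O(n^{-2})$. This is below $1/(2n)$ for large $n$, which proves part 2. □

## D Proof of Theorem 3.5

We use the classical symmetry criterion for the existence of a potential; see [16] for its use in congestion games. On the hyperplane $\{\sum_qQ(q)=1\}$, wherever $QA>0$, consider the one-form

$$\omega=\sum_q\log(QA)(q)\,dQ(q).$$

**Necessity.** Let $Q_z=\nabla\Lambda(z)$ and $l(z)=\beta^{-1}(z-\log\nu+\log Q_zA)$. Then $\bar Q(l(z))=Q_z$. If $\bar Q=\nabla\mathcal R$, then

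$$\beta\,d(\mathcal R\circ l)=d\big(\Lambda+\langle Q_z,\log Q_zA\rangle\big)-\langle\log Q_zA,dQ_z\rangle .$$

So the pullback of $\omega$ under $z\mapsto Q_z$ is exact. Since $A>0$, the kernel of $\nabla^2\Lambda$ consists of the constants, and this map is a submersion into the hyperplane. Hence $d\omega=0$ on an open subset of the hyperplane.

Partition $\Xi$ into cells $S$ by proportionality of the columns of $A$, and let $L_S(Q)=(QA)(S)$. Then

$$d\omega=\sum_S\frac{dL_S\wedge dQ(S)}{L_S}.$$

This form is rational, so it vanishes wherever it is defined. Its numerators are constant two-forms, and the affine functions $L_S$ are pairwise non-proportional. If $L_S$ is not constant, we can approach a zero of $L_S$ at which no other $L_{S'}$ vanishes. This forces $dL_S\wedge dQ(S)=0$. The same identity is trivial if $L_S$ is constant.

If there is one cell, all rows of $A$ are equal, and (5) holds with $s=0$. Otherwise $dQ(S)\ne0$, so $L_S=s_SQ(S)+t_S$ for constants $s_S,t_S$. Evaluating at point masses gives

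$$A(p,S)=s_S\mathbf 1[p\in S]+t_S,\qquad t_S>0 .$$

Summing over cells shows that every $s_S$ equals $s=1-\sum_St_S<1$. By proportionality, $A(p,q)=\pi_S(q)A(p,S)$ for $q\in S$, where $\pi_S$ is a distribution on $S$. This is (5) with $\pi(q)=\pi_S(q)t_S/(1-s)$.

**Sufficiency.** Under (5), $\log QA=\nabla\Phi(Q)$ on the simplex, where

$$\Phi(Q)=\sum_qQ(q)\log\pi(q\mid S(q))+\sum_S\int_{\pi(S)}^{Q(S)}\log\big(sx+(1-s)\pi(S)\big)\,dx .$$

This function is smooth near the closed simplex, because $A>0$. Define

$$\mathcal R(l)=\frac1\beta\max_\gamma\Big\{\langle Q,\beta l+\log\nu\rangle-\Phi(Q)-\sum_{p,q}\gamma(p,q)\log\frac{\gamma(p,q)}{P(p)A(p,q)}\Big\},$$

where $\gamma$ ranges over couplings with first marginal $P$, and $Q$ is its second marginal.

The entropy term makes every maximizer positive on the rows with $P(p)>0$. The first-order conditions then say that $\gamma$ is the coupling (1) for the cost $C_{\log QA}$. By Theorem 3.2, all maximizers have the same second marginal $\bar Q(l)$. Danskin's theorem gives $\nabla\mathcal R=\bar Q$. □

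## E Limitations

We work on finite spaces, with exact expectations and a fixed reference distribution. Apart from Theorem 3.2(2), the cost is calibrated over all functions, separately from the classifier. Our convergence theorem therefore does not cover joint training of a shared deep encoder, or a filter that changes during training. The lower bound is a worst-case statement: it uses a designed reference distribution and a sufficiently large constant $\beta$. It does not say that a given dataset fails once $\eta<1/9$.
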